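# Selecting Leaders for Robustness to Time Delay: Algorithms and Nearly Matching Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to place several leaders in an undirected consensus network so that it tolerates the largest possible uniform time delay. For every rational $\beta\ge2$, we give a polynomial-time algorithm that selects at most $\beta k$ leaders and attains a fraction $1-\frac1{2\beta-2}$ of the best delay threshold achievable with $k$ leaders. The guarantee holds on all connected weighted graphs, and also when one leader set must serve a list of possible topologies. For such lists, guaranteeing any fixed fraction above $1-\frac1{2\lfloor\beta\rfloor+2}$ is NP-hard. For a single unweighted graph, we prove that guaranteeing $1-\frac{c}{\beta\ln 2\beta}$ is NP-hard, for an absolute constant $c>0$. Thus, unless P = NP, the loss of our algorithm is asymptotically optimal for lists, and optimal up to a factor $O(\log\beta)$ for one graph. With only $k$ leaders, a randomized algorithm attains a fraction arbitrarily close to $2/3$ on unweighted graphs whose $(k+1)$-th largest degree is sufficiently large.

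## I. Introduction

The choice of leaders in a consensus network determines both how much the network amplifies disturbances and how much communication delay it can withstand. Both properties are governed by the grounded Laplacian matrix. Disturbance amplification depends on its small eigenvalues, while the tolerable delay is inversely proportional to its largest eigenvalue [1], [2].

Leader selection for disturbance rejection has a large literature, including supermodular methods for the $\mathcal H_2$ norm [3], [4] and hardness results and heuristics for the smallest eigenvalue [5]. Less is known about delay. Pirani, Moradi Shahrivar, Fidan and Sundaram [1] showed that the largest follower degree determines the delay threshold within a factor of two. They gave a sufficient condition for a single leader to be optimal, and left the selection of multiple leaders open.

Two other lines of work are close to this question. Clark et al. [6] delete rows and columns of a general symmetric matrix to meet an eigenvalue bound, using a greedy method whose approximation ratio depends on the instance. Saha et al. [7] delete nodes or edges to reduce the spectral radius of the adjacency matrix, with ratios that are polylogarithmic in the network size. To our knowledge, no method was known to improve on the factor of two for the delay threshold using a constant multiple of the leader budget.

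In this paper we determine, almost exactly, how well the delay threshold can be optimized in polynomial time when extra leaders are allowed. For $\varepsilon\le1/2$, a factor $1+\frac1{2\varepsilon}$ more leaders suffices to come within $1-\varepsilon$ of the optimum, whatever the size of the network. Unless P = NP, this factor is optimal up to an additive constant when the topology is only known to belong to a list. Our main technical result is that a factor of order $1/(\varepsilon\log(1/\varepsilon))$ is needed even for one known, unweighted graph.

Section II gives our notation and Section III states the problem. Section IV bounds the spectral radius of the grounded Laplacian through a convex relaxation, and Section V turns the bound into algorithms. Sections VI and VII prove the hardness results for lists and for single networks, and Section VIII concludes.

## II. Notation

Graphs are undirected, with node set $\mathcal V=\{1,\dots,n\}$ and nonnegative rational weights $A_{ij}$. A graph is *unweighted* if $A_{ij}\in\{0,1\}$. The degrees are $d_i=\sum_jA_{ij}$ and the Laplacian is $L=\operatorname{diag}(d_i)-A$. For a symmetric matrix $M$, we write $M[\mathcal F]$ for the principal submatrix indexed by $\mathcal F$. For leaders $\mathcal S$ and followers $\mathcal F=\mathcal V\setminus\mathcal S$, the grounded Laplacian is $L_g(\mathcal S)=L[\mathcal F]$.

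The spectral norm is $\|M\|$ and the largest absolute row sum is $\|M\|_\infty$, so $\|M\|\le\|M\|_\infty$ for symmetric $M$. The entrywise product is $\circ$, and $J$ is the all-ones matrix. The *density* of a subset of a finite set is the fraction of elements it contains. We will make graphs connected by adding edges of a spanning path. If these have weight $\omega$, this adds to $L$ a positive semidefinite matrix of norm at most $4\omega$.

## III. Problem Statement

Consider a connected network whose leaders hold constant states and whose followers run the consensus protocol with a constant delay $\tau$. The deviation of the followers from equilibrium obeys
$$\dot x(t)=-L_g(\mathcal S)\,x(t-\tau).$$
For nonempty $\mathcal S$, this system is asymptotically stable if and only if $\tau<\pi/(2\lambda_{\max}(L_g(\mathcal S)))$ [1], [2].

We allow the topology to be an unknown, fixed member of a given list of connected graphs on $\mathcal V$, with Laplacians $L^1,\dots,L^s$. A single network is the case $s=1$. Define
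$$\Lambda(\mathcal S)=\max_{a}\lambda_{\max}\big(L^a_g(\mathcal S)\big),\qquad \hat\tau(\mathcal S)=\frac{\pi}{2\Lambda(\mathcal S)},$$
with $\Lambda(\mathcal V)=0$. We call $\hat\tau(\mathcal S)$ the *delay threshold*. By interlacing, adding leaders never decreases it, so an empty leader set may be replaced by any one node. For $1\le k<n$, let $\Lambda_k$ and $\hat\tau_k$ be the optimal values over sets of at most $k$ leaders.

**Definition 1.** For constants $\beta\ge1$ and $\alpha>0$, a *$(\beta,\alpha)$-algorithm* runs in polynomial time and, given the graphs and $k$, returns a set $\mathcal S$ with $|\mathcal S|\le\beta k$ and $\hat\tau(\mathcal S)\ge\alpha\hat\tau_k$.

From now on, $d_i$ is the largest degree of node $i$ over the list. As in [1], the Rayleigh quotient and Gershgorin's theorem give
$$\max_{i\in\mathcal F}d_i\le\Lambda(\mathcal S)\le2\max_{i\in\mathcal F}d_i.\tag{1}$$
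Hence $d_{(k+1)}\le\Lambda_k\le2d_{(k+1)}$, where $d_{(k+1)}$ is the $(k+1)$-th largest degree, and choosing the $k$ nodes of largest degree is a $(1,\frac12)$-algorithm. Extra leaders do not improve this rule.

**Example 1.** Take the complete bipartite graph $K_{d,d}$ and $\lceil\beta d\rceil$ stars with $d+3$ leaves each, and add the missing edges of a spanning path. Let $k=d$. Choosing one side of $K_{d,d}$ gives $\Lambda\le d+8$. The $\lfloor\beta k\rfloor$ nodes of largest degree are all star centers, and choosing them leaves $\Lambda\ge2d$.

Our contributions are the following.

- We give a $(\beta,1-\frac1{2\beta-2})$-algorithm for every rational $\beta\ge2$ (Theorem 2).
- We attain the fraction $\frac23-\eta$ with $k$ leaders on a single unweighted graph, by a randomized algorithm, when $d_{(k+1)}$ is large in terms of $\eta$ (Theorem 3).
- We show that for lists, every $\alpha>1-\frac1{2\lfloor\beta\rfloor+2}$ is NP-hard to guarantee (Theorem 5).
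- We show that for a single unweighted graph, $\alpha=1-\frac c{\beta\ln2\beta}$ is NP-hard to guarantee (Theorem 7 and Corollary 1).

## IV. On the Spectral Radius of the Grounded Laplacian Matrix

We replace the products of follower indicators by new variables, as is standard in lift-and-project methods [8].

**Definition 2.** For $\lambda>0$, let $\mathcal R(\lambda)$ be the set of symmetric $n\times n$ matrices $Z$, with diagonal entries $z_i=Z_{ii}\in[0,1]$, that satisfy
$$\sum_i(1-z_i)\le k,\qquad z_i=0\ \text{ if } d_i>\lambda,\tag{2}$$
$$z_i+z_j-1\le Z_{ij}\le\min\{z_i,z_j\}\quad\text{for all }i,j,\tag{3}$$
$$(\lambda I-L^a)\circ Z\succeq0\quad\text{for all }a.\tag{4}$$

**Lemma 1.** If $\lambda\ge\Lambda_k$, then $\mathcal R(\lambda)$ is nonempty.

*Proof.* Let $z$ be the indicator vector of the followers in an optimal solution, and let $Z=zz^T$. Then (2) follows from (1), and (3) is immediate. The matrix in (4) is $\lambda I-L_g^a$ padded with zeros. ∎

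We round by a threshold, as Hochbaum [9] did for covering problems. After a diagonal rescaling, $Z$ is nearly constant on the nodes that remain followers.

**Theorem 1.** Let $\beta\ge2$ and $Z\in\mathcal R(\lambda)$. The set $\mathcal S=\{i:1-z_i>1/\beta\}$ has fewer than $\beta k$ elements and satisfies
$$\Lambda(\mathcal S)\le\frac{2\beta-2}{2\beta-3}\,\lambda.$$

*Proof.* The size bound follows from (2). For followers $i,j$, possibly equal, (3) gives
$$1-\frac1{(\beta-1)^2}\le1-\frac{(1-z_i)(1-z_j)}{z_iz_j}\le\frac{Z_{ij}}{z_iz_j}\le\frac\beta{\beta-1}.$$
Put $\kappa=\frac{2(\beta-1)^2}{\beta(2\beta-3)}\le1$ and $C_{ij}=\kappa Z_{ij}/(z_iz_j)$ for $i,j\in\mathcal F$. Multiplying the display by $\kappa$ shows that $|C_{ij}-1|\le1/(2\beta-3)$.

Fix $a$ and let $M=\lambda I-L_g^a(\mathcal S)$. The matrix $M\circ C$ is diagonally congruent to a principal submatrix of the matrix in (4), so it is positive semidefinite. Therefore
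$$\lambda_{\min}(M)\ge-\|M-M\circ C\|_\infty\ge-\frac{\|M\|_\infty}{2\beta-3}.$$
Every follower has $z_i>0$, and hence $d_i\le\lambda$. Thus $M$ is entrywise nonnegative and its row sums are at most $\lambda$, which gives the claim. ∎

## V. Application to Leader Selection

### A. Selecting $\beta k$ Leaders

**Theorem 2.** For every rational $\beta\ge2$, there is a deterministic $(\beta,1-\frac1{2\beta-2})$-algorithm for lists of connected weighted graphs.

*Proof.* Constraints (2) and (3) define a rational polytope, and the smallest eigenvalue among the matrices in (4) is concave in $Z$. Given $\lambda$ and $\xi>0$, the ellipsoid method [10] therefore does one of two things in polynomial time. It certifies that $\mathcal R(\lambda)$ is empty, or it returns $Z$ in the polytope for which all matrices in (4) are $\succeq-\xi\lambda I$. By Lemma 1, bisection on $[d_{(k+1)},2d_{(k+1)}]$ finds such a $Z$ for some $\lambda$ with
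$$d_{(k+1)}\le\lambda\le(1+\xi)\Lambda_k.\tag{5}$$

Round as in Theorem 1 with $\beta'=(\lfloor\beta k\rfloor+1)/k$. This gives at most $\lfloor\beta k\rfloor$ leaders. Since $\kappa/z_i^2\le4$ on the followers, the error in (4) increases the bound on $\Lambda(\mathcal S)$ by at most $4\xi\lambda$. As $\beta'-\beta=\Omega(1/k)$ for fixed rational $\beta$, an inverse polynomial $\xi$ ensures that $\Lambda(\mathcal S)\le\frac{2\beta-2}{2\beta-3}\Lambda_k$. ∎

### B. Selecting $k$ Leaders

We use the algorithmic local lemma of Moser and Tardos [11]. Consider finitely many events determined by independent random variables. Suppose each has probability at most $P$ and shares variables with at most $D$ others, where $eP(D+1)\le1$. Then an outcome avoiding all the events is found after an expected polynomial number of resamplings.

**Theorem 3.** For every $\eta>0$ there are a constant $d_0$ and a randomized algorithm with expected polynomial running time such that the following holds. Given a connected unweighted graph with $d_{(k+1)}\ge d_0$, the algorithm returns at most $k$ leaders with $\hat\tau(\mathcal S)\ge(\frac23-\eta)\hat\tau_k$.

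*Proof.* Fix a small rational $\theta>0$, and compute $\lambda$ and $Z$ as in (5) with $\xi=\theta$. Put $x_i=1-z_i$. Make every node with $x_i=1$ a leader, and let $\mathcal V'$ be the remaining nodes. Their degrees are at most $\lambda$.

Let $M=\lambda I-L$. On $\mathcal V'$, the matrix $M-M\circ Z$ has a nonnegative diagonal, and its off-diagonal entries lie between $0$ and $B_{ij}:=A_{ij}(x_i+x_j)$. Hence every follower set $\mathcal F\subseteq\mathcal V'$ satisfies
$$\lambda_{\max}(L[\mathcal F])\le(1+\theta)\lambda+\|B[\mathcal F]\|.\tag{6}$$

Mark each $i\in\mathcal V'$ independently with probability $p_i=\max\{x_i-\theta,0\}$. Put $w_i=(1-p_i)^{-1/2}\in[1,\theta^{-1/2}]$. By the AM–GM inequality,
$$\frac{x_i+x_j}{w_iw_j}\le(p_i+p_j)\Big(1-\frac{p_i+p_j}2\Big)+2\theta\le\frac12+2\theta.$$
So the sum $R_i=\sum_{j\in\mathcal V'\text{ unmarked}}B_{ij}w_j$ has mean at most $(\frac12+2\theta)\lambda w_i$.

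Split the nodes with $p_i>0$ into groups of size $\lceil\theta^2\lambda\rceil$, with at most $\theta^2\lambda$ nodes left over. Consider two kinds of bad events, whose probabilities we bound by Hoeffding's inequality.

- For $i\in\mathcal V'$, the sum $R_i$ exceeds its mean by more than $\theta\lambda$. It has at most $\lambda$ terms, each in $[0,2\theta^{-1/2}]$, so the probability is at most $e^{-\theta^3\lambda/2}$.
- The number of marked nodes in a group exceeds the sum of $x_i=p_i+\theta$ over that group. The probability is at most $e^{-2\theta^4\lambda}$.

Each event involves at most $\lambda+1$ variables, and each variable occurs in at most $\lambda+1$ events. Since $\lambda\ge d_0$, the local lemma applies when $d_0$ is large in terms of $\theta$.

Take an outcome with no bad event, and make the marked nodes in the groups leaders. By (2), there are at most $k$ leaders in total. Keeping the leftover nodes as followers adds at most $2\theta^{3/2}\lambda$ to each $R_i$. Thus $B[\mathcal F]w\le(\frac12+5\theta)\lambda w$ entrywise on $\mathcal F$, and the Perron–Frobenius theorem gives $\|B[\mathcal F]\|\le(\frac12+5\theta)\lambda$. By (5) and (6), $\Lambda(\mathcal S)\le(\frac32+6\theta)(1+\theta)\Lambda_k$, which suffices for small $\theta$. ∎

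## VI. Limits of Leader Selection for Lists of Topologies

A vertex cover of a hypergraph is a set of vertices that meets every hyperedge.

**Theorem 4 ([12], [13]).** Let $\eta>0$. For $r\ge3$, it is NP-hard to approximate the minimum vertex cover of an $r$-uniform hypergraph within a factor $r-1-\eta$. Under the Unique Games Conjecture, the same holds with the factor $r-\eta$ for all $r\ge2$.

**Theorem 5.** Let $\beta\ge1$ and assume P ≠ NP. For lists of connected weighted graphs, there is no $(\beta,\alpha)$-algorithm with $\alpha>1-\frac1{2\lfloor\beta\rfloor+2}$. If the Unique Games Conjecture also holds, there is none with $\alpha>1-\frac1{2\lfloor\beta\rfloor}$.

*Proof.* Suppose there is a $(\beta,\alpha)$-algorithm with $\alpha>\frac{2r-3}{2r-2}$. Take an $r$-uniform hypergraph whose minimum cover has size $c^*$. Create $K$ agents for each vertex, called its copies, where $K$ is a large constant.

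We form one topology for each hyperedge and each choice of two distinct copies $v^+,v^-$ of each of its vertices $v$. It joins $u^+$ to $v^-$ for all distinct $u,v$ in the hyperedge, and also has a spanning path of small weight $\omega$. There are polynomially many topologies.

Without the path, this graph on $2r$ agents is bipartite and $(r-1)$-regular. If it contains no leader, its largest eigenvalue is $2r-2$. If it contains a pair of leaders $v^+,v^-$, each of its followers has at most $r-2$ follower neighbors, so its largest grounded eigenvalue is at most $2r-3$.

Run the algorithm with $k=Kc^*$, trying every possible value of $c^*$. Choosing all copies of a minimum cover shows that $\Lambda_k\le2r-3+4\omega$. For small $\omega$, the output therefore has $\Lambda(\mathcal S)<2r-2$. So every hyperedge has a vertex with at most one follower copy. These vertices form a cover of size at most $\beta Kc^*/(K-1)$.

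For large $K$, this contradicts Theorem 4, with $r=\lfloor\beta\rfloor+2$ for the first claim and $r=\lfloor\beta\rfloor+1$ for the second. ∎

**Remark 1.** Unless P = NP, Theorems 2 and 5 show that the optimal loss $1-\alpha$ for lists is $\frac1{2\beta}+O(\beta^{-2})$. Under the Unique Games Conjecture, the upper and lower bounds meet as $\beta$ increases to any integer $r\ge3$.

## VII. Limits of Leader Selection in a Single Network

The reduction above gives each covering constraint its own topology. In a single graph the constraints must share edges, and simply adding their matrices lets them interfere with one another. We first construct constraints whose matrices have a common entrywise majorant with bounded row sums. We then place them in orthogonal subspaces of one matrix, and finally realize that matrix by an unweighted graph.

A *Label Cover* instance consists of a bipartite graph on $\mathcal U\cup\mathcal U'$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. A labeling assigns $a_u\in\Sigma$ to each $u\in\mathcal U$ and $a_v\in\Sigma'$ to each $v\in\mathcal U'$. It satisfies the edge $uv$ if $\pi_{uv}(a_u)=a_v$.

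**Theorem 6 ([14], [15]; see [16] for the regular form).** For every $\zeta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges (*yes instances*) from those in which every labeling satisfies at most a fraction $\zeta$ (*no instances*). The graph can be taken biregular, with degree at least $1/\zeta$ on $\mathcal U'$, and with degrees and alphabet sizes bounded in terms of $\zeta$.

Throughout this section, fix an integer $q\ge1536$ and an instance with $\zeta=1/(2q^2)$.

### A. A Family of Covering Constraints

We compare $q$ neighbors at a time, as in Feige's reduction for set cover [16], and encode labels by long codes [17].

A *site* is a pair $b=(v,Q)$, where $v\in\mathcal U'$ and $Q$ is a set of $q$ neighbors of $v$. Let $\mathcal B$ be the set of sites, and let $\mathcal B_u$ consist of those with $u\in Q$. All sets $\mathcal B_u$ have the same size $m$, and each site lies in exactly $q$ of them. For $b=(v,Q)\in\mathcal B_u$, write $\pi_{ub}=\pi_{uv}$.

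Let $X=\{1,\dots,q\}^{\Sigma'}$, with uniform probability measure $\mu$. For $a'\in\Sigma'$, let $X_{a'}=\{x\in X:x_{a'}=1\}$. These are independent events of probability $1/q$. Put $Y=\mathcal B\times X$. For $T\subseteq Y$, let $T_b\subseteq X$ be its section at the site $b$.

**Definition 3.** A *test* $t$ consists of a vertex $u\in\mathcal U$, a set $\mathcal J\subseteq\mathcal B_u$, and sets $H_b\subseteq X$ with $\mu(H_b)\ge\frac12$ for $b\in\mathcal J$, subject to the following condition. For every $a\in\Sigma$, at least $m/2$ sites $b\in\mathcal J$ satisfy
$$\mu\big(H_b\cap X_{\pi_{ub}(a)}\big)\ge\frac1{2q}.$$
The *support* of $t$ is $\bigcup_{b\in\mathcal J}\{b\}\times H_b$.

In particular, $|\mathcal J|\ge m/2$. The number of tests at each $u$ is bounded in terms of $q$.

**Lemma 2.**

(a) In a yes instance, there is a set $T\subseteq Y$ of density $1/q$ such that every test has at least $m/2$ sites $b\in\mathcal J$ with $\mu(H_b\cap T_b)\ge1/(2q)$.

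(b) In a no instance, every $T\subseteq Y$ of density at most $1/32$ is disjoint from the support of some test.

*Proof.* For (a), take a satisfying labeling and put $T_b=X_{a_v}$ for $b=(v,Q)$. Apply Definition 3 with $a=a_u$.

For (b), suppose $T$ meets the support of every test. Given $u$, take $\mathcal J=\{b\in\mathcal B_u:\mu(T_b)\le\frac12\}$ and $H_b=X\setminus T_b$. This cannot be a test. So there is a label $a_u$ such that more than $m/2$ sites $b\in\mathcal B_u$ satisfy
$$\mu(T_b)>\tfrac12\qquad\text{or}\qquad\mu\big(T_b\cap X_{\pi_{ub}(a_u)}\big)>\tfrac1{2q}.\tag{7}$$
For $b=(v,Q)$, let $j_b\le q$ count the $u\in Q$ for which (7) holds. By double counting, the average of $j_b$ exceeds $q/2$.

Two independent random neighbors of a random $v$ project to the same label with probability at most $\zeta$. Otherwise, labeling each $v$ from a random neighbor would satisfy more than a fraction $\zeta$ of the edges in expectation. Requiring the two neighbors to be distinct cannot increase this probability. Since $\binom q2\zeta\le\frac14$, at least three quarters of the sites have $q$ distinct labels $\pi_{ub}(a_u)$, $u\in Q$. The sum of $j_b$ over these sites exceeds $q|\mathcal B|/4$.

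We claim that $\mu(T_b)\ge j_b/(8q)$ at each such site. This is clear if $\mu(T_b)>\frac12$ or $j_b=0$. Otherwise, let $f$ be the sum of the indicators of the $j_b$ sets $X_{\pi_{ub}(a_u)}$ that satisfy (7). Then
$$\mathbb E[f\mathbf 1_{T_b}]\ge\frac{j_b}{2q},\qquad\mathbb Ef^2\le\frac{j_b}q+\frac{j_b^2}{q^2}\le\frac{2j_b}q,$$
and the claim follows from the Cauchy–Schwarz inequality. Summing over these sites shows that $T$ has density greater than $1/32$. ∎

### B. A Matrix for Each Constraint

For a test $t$ at $u$, let $Y_t=\mathcal B_u\times X$. For $b\in\mathcal J$, let $e_b\in\mathbb R^{Y_t}$ be the indicator of $\{b\}\times H_b$, scaled to unit length, and let $e=|\mathcal J|^{-1/2}\sum_{b\in\mathcal J}e_b$. Define
$$M_t=\Big(1-\frac1{9q}\Big)I-\Big(1-\frac1q\Big)\sum_{b\in\mathcal J}e_be_b^T-\frac1q\,ee^T.$$

**Lemma 3.**

(a) In a yes instance, the set $T$ of Lemma 2(a) satisfies $M_t[Y_t\setminus T]\succeq0$ for every test $t$.

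(b) The unit vector $e$ vanishes outside the support of $t$, and $e^TM_te=-1/(9q)$.

(c) There is a symmetric nonnegative matrix $W$ on $Y$, with row sums $7$, such that $|M_t(y,y')|\le W(y,y')$ for all tests $t$ and all $y,y'\in Y_t$.

*Proof.* For (a), let $f\in\mathbb R^{Y_t}$ vanish on $T$. Put $\phi_b=e_b^Tf$, let $\bar\phi$ be the mean of $\phi_b$ over $\mathcal J$, and set
$$\Delta=\|f\|^2-\sum_{b\in\mathcal J}\phi_b^2,\qquad V=\sum_{b\in\mathcal J}(\phi_b-\bar\phi)^2.$$
Then $f^TM_tf=\Delta+V/q-\|f\|^2/(9q)$.

Call the sites provided by Lemma 2(a) *good*, and let $f_b$ be the restriction of $f$ to site $b$. The Cauchy–Schwarz inequality gives $\phi_b^2\le\|f_b\|^2$ for all $b\in\mathcal J$, and $\phi_b^2\le(1-\frac1{2q})\|f_b\|^2$ for good $b$. Hence $\sum_{\text{good}}\phi_b^2\le2q\Delta$. At least half the sites of $\mathcal J$ are good, so
$$|\mathcal J|\bar\phi^2\le2\sum_{\text{good}}\bar\phi^2\le4\sum_{\text{good}}\phi_b^2+4V\le8q\Delta+4V.$$
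Therefore $\|f\|^2=\Delta+V+|\mathcal J|\bar\phi^2\le9q(\Delta+V/q)$, which proves (a).

Part (b) follows from the orthonormality of the $e_b$. For (c), with $y,y'$ at sites $b,b'$, take
$$W(y,y')=\mathbf 1_{y=y'}+\frac2{|X|}\mathbf 1_{b=b'}+\frac{4}{qm|X|}\,\big|\{u:b,b'\in\mathcal B_u\}\big|.$$
These three terms bound the three terms of $M_t$, since $|H_b|\ge|X|/2$ and $|\mathcal J|\ge m/2$. Their row sums are $1$, $2$ and $4$. ∎

### C. Combining the Constraints in One Matrix

We average Riesz products against a signed measure that isolates their linear terms. This device comes from harmonic analysis and Banach space theory; see Pisier [18] and Méla [19]. Here it makes the row sums of the combined matrix independent of the number of tests.

**Lemma 4.** For each integer $\ell\ge1$, there is a finitely supported signed measure $\nu$ on $[-\frac12,\frac12]$, with rational points and weights and total variation at most $4\ell$, whose moments $\nu_j=\int\theta^jd\nu$ satisfy $\nu_1=1$ and $|\nu_j|\le4\ell2^{-\ell}$ for all $j\ne1$.

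*Proof.* Bernstein's inequality gives $|P'(0)|\le2\ell\max_{[-1/2,1/2]}|P|$ for polynomials $P$ of degree at most $\ell$. The same holds with constant $4\ell$ if the maximum is taken over a sufficiently fine rational grid. By linear programming duality, there is a rational signed measure on the grid, of total variation at most $4\ell$, with $\int P\,d\nu=P'(0)$ for all such $P$. This settles $j\le\ell$. For $j>\ell$, use $|\theta|\le\frac12$. ∎

**Proposition 1.** There are a rational $g=g(q)\in(0,1]$ with $g=\Omega(1/(q\ln q))$, and a polynomial-time construction of a symmetric matrix $M$ with $\|M\|_\infty\le1$, such that the following hold.

(a) In a yes instance, deleting some index set of density $1/q$ leaves a positive semidefinite matrix.

(b) In a no instance, deleting any index set of density at most $1/384$ leaves an eigenvalue at most $-g$.

*Proof.* Choose $\ell=O(\ln q)$ with $28\ell2^{-\ell}\le1/(100q)$, and take $\nu$ from Lemma 4. Let $\mathcal T_y$ be the set of tests with $y\in Y_t$. By adding dummy tests with $Y_t=\{y\}$ and $M_t=0$, we may assume that all $\mathcal T_y$ have the same size $h\ge1$, bounded in terms of $q$.

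Replace each $y$ by the *cube* of indices $(y,s)$ with $s\in\{\pm1\}^{\mathcal T_y}$. Define
$$\widehat M\big((y,s),(y',s')\big)=2^{-h}\,W(y,y')\int\prod_{t\in\mathcal T_y\cap\mathcal T_{y'}}\Big(1+\theta s_ts'_t\frac{M_t(y,y')}{W(y,y')}\Big)\,d\nu(\theta),$$
with value $0$ when $W(y,y')=0$. By Lemma 3(c) the product is nonnegative, and its average over $s'$ is $1$. Hence $\|\widehat M\|_\infty\le28\ell$.

On the cube of $y$, use the orthonormal Walsh basis $2^{-h/2}\prod_{t\in\chi}s_t$, indexed by $\chi\subseteq\mathcal T_y$. Expanding the product shows that $\widehat M$ is block diagonal in this basis, with one block for each $\chi$. That block is indexed by the $y$ with $\chi\subseteq\mathcal T_y$, and its entries are
$$\nu_{|\chi|}\,W(y,y')\prod_{t\in\chi}\frac{M_t(y,y')}{W(y,y')}.$$
For $\chi=\{t\}$ the block is $M_t$. Every other block has norm at most $7|\nu_{|\chi|}|\le1/(100q)$. For a vector $f$, let $f_t\in\mathbb R^{Y_t}$ list its coefficients at $\chi=\{t\}$. We obtain
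$$\Big|f^T\widehat Mf-\sum_tf_t^TM_tf_t\Big|\le\frac{\|f\|^2}{100q}.\tag{8}$$
Set
$$M=\frac{\widehat M+I/(100q)}{28\ell+1},\qquad g=\frac1{30q(28\ell+1)}.$$
The matrix has polynomial size. Its entries lie in a number field that depends only on $q$, so they can be handled exactly.

For (a), delete the cubes of all $y$ in the set $T$ of Lemma 2(a). If $f$ vanishes on these cubes, then every $f_t$ vanishes on $T$. Lemma 3(a) and (8) give $f^TMf\ge0$.

For (b), we must allow for cubes that are only partly deleted. Let $T$ consist of those $y$ whose cube loses more than $1/12$ of its indices. Then $T$ has density at most $1/32$, so by Lemma 2(b) it avoids the support of some test $t$.

Fix $y$ in this support. Let $K_y$ be the surviving part of its cube, and let $\Gamma=\mathbb E[ss^T\mathbf 1_{K_y}(s)]$ for uniform $s$. A unit vector $w$ has $\mathbb E(w^Ts)^2=1$ and $\mathbb E(w^Ts)^4\le3$. By the Cauchy–Schwarz inequality, the deleted indices contribute at most $\sqrt{3/12}=\frac12$ to the second moment. Thus $\Gamma\succeq I/2$. The function
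$$\psi_y(s)=\mathbf 1_{K_y}(s)\,(\Gamma^{-1}s)_t$$
vanishes on the deleted indices, and it satisfies
$$\mathbb E[\psi_y(s)s_{t'}]=\mathbf 1_{t'=t}\quad(t'\in\mathcal T_y),\qquad\mathbb E\psi_y^2=(\Gamma^{-1})_{tt}\le2.$$

Take $e$ from Lemma 3(b). Put $f(y,s)=2^{-h/2}e(y)\psi_y(s)$ for $y$ in the support of $t$, and $f=0$ elsewhere. Then $f$ vanishes on all deleted indices, $\|f\|^2\le2$, $f_t=e$, and $f_{t'}=0$ for $t'\ne t$. By (8),
$$(28\ell+1)\frac{f^TMf}{\|f\|^2}\le-\frac1{18q}+\frac2{100q}\le-\frac1{30q},$$
which proves (b). ∎

### D. Realization by an Unweighted Graph

**Theorem 7.** There is an absolute constant $c_0>0$ such that, for every fixed integer $q\ge1536$, the following two cases are NP-hard to distinguish. The input is a connected unweighted graph on $n$ nodes and a rational $\lambda>0$.

(a) Some set of $n/q$ leaders has $\Lambda(\mathcal S)\le\lambda$.

(b) Every set of at most $n/1536$ leaders has $\Lambda(\mathcal S)>\big(1+\frac{c_0}{q\ln q}\big)\lambda$.

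*Proof.* Take $M$ and $g$ from Proposition 1. Let $N$ be the order of $M$, and let $r_i\le1$ be its absolute row sums.

We first remove the signs. On pairs $(i,\sigma)$ with $\sigma=\pm1$, define
$$B\big((i,\sigma),(j,\sigma')\big)=\tfrac14\Big(|M_{ij}|+\sigma\sigma'M_{ij}+(2-r_i)\mathbf 1_{i=j}\Big).$$
This matrix is symmetric and nonnegative, with row sums $1$. On vectors that are odd in $\sigma$, it acts as $M/2$. On even vectors it acts as $\frac12(|M|+\operatorname{diag}(2-r_i))$, where $|M|$ is the entrywise absolute value. The latter matrix is diagonally dominant, and hence positive semidefinite.

We next remove the weights. For an odd prime $p$, replace $(i,\sigma)$ by a *cluster* of nodes $(i,\sigma,a)$ with $a\in\mathbb Z_p$. Join distinct nodes $(i,\sigma,a)$ and $(j,\sigma',a')$ when
$$\big((a+a')^2\bmod p\big)<wp,\qquad\text{where } w=B\big((i,\sigma),(j,\sigma')\big).$$
Then add the missing edges of a spanning path.

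Consider the $p\times p$ block defined by this rule, keeping any loops, since they do not affect the Laplacian. The indicator of $\{0,\dots,\lceil wp\rceil-1\}$ in $\mathbb Z_p$ has mean $\lceil wp\rceil/p$, and its other Fourier coefficients have absolute sum $O(\log p)$. For nonzero $\xi\in\mathbb Z_p$, the matrix $(e^{2\pi\mathrm i\xi(a+a')^2/p})_{a,a'}$ has orthogonal rows, and so has norm $\sqrt p$. The block is therefore within $O(\sqrt p\log p)$ of $wJ$ in norm. Its row sums are all equal, so they are $wp+O(\sqrt p\log p)$. Summing over blocks,
$$\frac Lp=I-B\otimes\frac Jp+E,\qquad\|E\|=O\Big(\frac{N\log p}{\sqrt p}\Big).$$
Choose $p=\Theta((N/g)^3)$ large enough that $\|E\|\le g/20$, and put $\lambda=(1+g/20)p$. The graph has $n=2Np$ nodes and is constructed in polynomial time.

In a yes instance, choose as leaders both clusters of every index deleted in Proposition 1(a). There are $n/q$ such nodes. The remaining submatrix of $B$ is positive semidefinite on both odd and even vectors, so $\Lambda(\mathcal S)\le\lambda$.

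In a no instance, let $|\mathcal S|\le n/1536$. At most $N/384$ indices $i$ have more than $p/2$ leaders among their $2p$ nodes. By Proposition 1(b), there is a unit vector $f$ that vanishes on these indices and satisfies $f^TMf\le-g$. For $i$ in the support of $f$, the cluster $(i,\sigma)$ has $n_{i\sigma}\ge p/2$ followers. Let $x$ equal $\sigma f_i/n_{i\sigma}$ on these followers, and $0$ elsewhere. Then
$$\|x\|^2\le\frac4p,\qquad x^T\Big(B\otimes\frac Jp\Big)x=\frac{f^TMf}p\le-\frac gp.$$
The Rayleigh quotient of $x$ gives
$$\Lambda(\mathcal S)\ge\Big(1+\frac g4-\frac g{20}\Big)p>\Big(1+\frac g{10}\Big)\lambda.$$
Since $g=\Omega(1/(q\ln q))$, the result follows from Theorem 6. ∎

**Corollary 1.** Assume P ≠ NP. There is an absolute constant $c>0$ such that, for every $\beta\ge1$, no $(\beta,1-\frac c{\beta\ln2\beta})$-algorithm exists for single connected unweighted graphs. Moreover, the fewest leaders needed to meet a given bound on $\Lambda(\mathcal S)$, and hence a given delay threshold, cannot be approximated in polynomial time within any constant factor.

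*Proof.* Take $q=\lceil1536\beta\rceil$ and $k=n/q$ in Theorem 7, so that $\beta k\le n/1536$. For small $c$, the algorithm would return a set with $\Lambda(\mathcal S)\le(1+\frac{c_0}{q\ln q})\lambda$ in case (a), and it cannot do so in case (b). For the second claim, the fewest leaders with $\Lambda(\mathcal S)\le\lambda$ is at most $n/q$ in case (a) and exceeds $n/1536$ in case (b), and $q$ is arbitrary. ∎

## VIII. Summary and Conclusions

We studied the selection of multiple leaders to maximize the delay threshold of an undirected consensus network. Rounding a convex relaxation to $\beta k$ leaders, for $\beta\ge2$, loses at most a fraction $1/(2\beta-2)$ of the best threshold for $k$ leaders. Unless P = NP, this loss is asymptotically optimal for lists of topologies, and a loss of order $1/(\beta\log\beta)$ is unavoidable for a single unweighted graph. We have not closed the logarithmic gap for single graphs, which enters through Lemma 4. The best fraction attainable on one graph with exactly $k$ leaders also remains open.
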